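# A Sharp Limit on the Rank in Convex Multi-View Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Multi-view robust principal component analysis separates a low-rank matrix from errors caused by failing sensors. We ask how large the rank can be when the low-rank matrix has Gaussian factors, each of $d$ sensors fails independently at each data point with constant probability $p<1/2$, and the error values are arbitrary but fixed in advance. For convex programs that penalize the errors of each data point separately, we locate the threshold at $r^*=(1-p)(1-2p)\,d/p$. For large $d$ and rank above $(1+\varepsilon)r^*$, every such program fails on some error values with probability bounded away from zero, however many variables the sensors measure. Below $(1-\varepsilon)r^*$, the standard program succeeds with high probability, for sensors of equal size and under polylogarithmic conditions on the dimensions. For $p\le1/8$, large sensors and many data points, a convex penalty that couples the data points passes the threshold by a polynomial factor.

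## 1 INTRODUCTION

Principal component analysis summarizes data by a matrix of low rank, and a few gross errors can spoil the summary. Robust principal component analysis therefore splits the data matrix $X\in\mathbb R^{m\times n}$ into a low-rank part $L$ and a sparse part $S$. In the multi-view model of Nussbaum and Giesen [2021], the $m$ variables are measured by $d$ sensors of sizes $m_1,\dots,m_d$. If sensor $i$ fails at data point $j$, the whole group $S_{ij}\in\mathbb R^{m_i}$ may be non-zero. They recover the decomposition by solving

$$\min_{L,S}\ \|L\|_*+\gamma\|S\|_{1,2}\quad\text{subject to } L+S=X,\tag{1}$$

where $\|S\|_{1,2}=\sum_{i,j}\|S_{ij}\|_2$.

Their Corollary 1 concerns a random matrix of rank $r$ and failures of probability $p$. Its proof does not use the error values, but its hypothesis forces $pr=O(\eta^{-3/4})$, where $\eta=\max_i m_i$. Much more is known for single entries. There, Candès et al. [2011] allow a small constant $p$, arbitrary fixed error values, and incoherent matrices of nearly linear rank. One might expect their theorem to extend to groups.

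In this work, we show that it does not, and that the correct limit is

$$r^*=\frac{(1-p)(1-2p)}{p}\,d .$$

This depends on the number of sensors and not on the number of variables. The obstacle is a sensor that errs in the same direction whenever it fails. Such errors are sparse, but they also have rank at most $d$, so it can be cheaper to assign them to $L$. For $\eta=1$ and $p<0.29$ the limit is invisible, because then $r^*>m$.

Our main result is that the limit persists for every convex penalty on $L$ and all convex penalties on the individual columns of $S$. In Section 2, we state this lower bound and show that Problem (1) attains it, including the constant, when the sensors have equal size and the dimensions satisfy polylogarithmic conditions. In Section 3, we give two ways around the limit.

We briefly discuss related work. Deterministic guarantees for entrywise errors are due to Chandrasekaran et al. [2011], Hsu et al. [2011], and Chen et al. [2013]. For corrupted columns, Xu et al. [2010] recover the column space from an outlier fraction of order $1/r$, and Chen et al. [2016] give converses for a program of this type. Our condition $pr\lesssim d$ is the analogue for $d$ sensors. McCoy and Tropp [2014] obtain sharp demixing thresholds for given penalties when one component is randomly rotated. Limits for whole classes of convex penalties are known in linear inverse problems, see Celentano and Montanari [2022] and Traonmilin et al. [2024]. These concern a single signal under linear measurements, and their methods differ from ours. Our recovery proof adapts the golfing scheme of Gross [2011], the sign derandomization of Candès et al. [2011], and the use of row norms in Chen [2015].

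## 2 THE RANK THRESHOLD

For $Y\in\mathbb R^{m\times n}$, we write $Y_{ij}$ for its groups, $Y_{i\cdot}$ for the rows of sensor $i$, and $Y_{\cdot j}$ for its columns. We let $\|Y\|$ be the spectral norm and $\|Y\|_{\infty,2}=\max_{i,j}\|Y_{ij}\|_2$. For a $d\times n$ array $\chi$, the matrix $\chi\circ Y$ has groups $\chi_{ij}Y_{ij}$.

**Random failures with fixed values.** Following Nussbaum and Giesen [2021], let $L^\star=AB^\top/\sqrt{mn}$, where $A\in\mathbb R^{m\times r}$ and $B\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. Independently, let $\delta_{ij}$ be independent Bernoulli variables with mean $p\in(0,1/2)$. For a fixed matrix $E$ of *error values*, set

$$S^\star=\delta\circ E,\qquad X=L^\star+S^\star .$$

A program *recovers* the decomposition if $(L^\star,S^\star)$ is its unique minimizer. In asymptotic statements $p$ is constant, and *with high probability* means with probability tending to one.

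**A lower bound for separable penalties.** We call the program

$$\min_{L,S}\ f(L)+\sum_{j=1}^n g_j(S_{\cdot j})\quad\text{subject to } L+S=X\tag{2}$$

*separable* if $f:\mathbb R^{m\times n}\to\mathbb R\cup\{\infty\}$ is closed, proper and convex, and each $g_j:\mathbb R^m\to\mathbb R$ is convex. These functions are chosen before the data are drawn and may depend on all dimensions, on $r$, and on $p$. The class includes weighted and tensor nuclear norms, the max-norm, and convex constraints on $L$. On $S$, it includes the $\ell_1$-norm and all weighted or overlapping group norms within columns.

**Theorem 1.** *Let the sensor sizes and $n$ be arbitrary, and consider any separable program.*

*(a) Suppose that*
$$\kappa=\frac{\sqrt{r^*}+(1-2p)^{-1/2}}{\sqrt r}<1.$$
*Then there is a matrix $E$ of rank at most one for which recovery fails with probability at least $p^2(1-2p)^2(1-\kappa)^2/30$.*

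*(b) Suppose that all $g_j$ are the same norm, $n\to\infty$, and $r/d\to\infty$. Then there are matrices $E$ of rank at most one for which recovery fails with high probability.*

The proof, like all longer proofs, is in the supplementary material. It takes a random rank-one $E$ and moves along the direction $S^\star+\tau E-sL^\star$ for suitable $s,\tau>0$. On average, no convex $f$ increases in this direction and the penalty on $S$ strictly decreases.

The failure probability in part (a) is small but independent of the dimensions, which rules out recovery with high probability. For Problem (1), failure becomes almost certain just above $r^*$, even if $\gamma$ is tuned on the data.

**Proposition 1.** *Fix $\varepsilon>0$ and let $d\to\infty$. Let $L^\star$ be any fixed matrix of rank $r\ge(1+\varepsilon)r^*$, and let $E=w\mathbf 1^\top$, where each sensor's part of $w$ is a unit vector. With high probability, there is no $\gamma>0$ for which $(L^\star,S^\star)$ solves Problem (1).*

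**Recovery below the threshold.** Now let all sensors have size $\eta$, put $N=m+n$, and assume

$$\frac{d}{\log^4N}\to\infty,\qquad \frac{\min\{\eta,r\}}{\log N}\to\infty,\qquad \frac{r\log^4N}{\min\{m,n\}}\to0.\tag{3}$$

Let $\hat E$ arise from $E$ by scaling each non-zero group to unit length. The *alignment*

$$\theta(E)=\max_i\|\hat E_{i\cdot}\|^2/n\ \le 1$$

measures how strongly the errors of one sensor share a direction.

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and assume equal sensor sizes and (3). If $r\,\theta(E)\le(1-\varepsilon)r^*$, then Problem (1) with*
$$\gamma=\sqrt{\frac{(1+\varepsilon)\,r}{(1-2p)\,dn}}$$
*recovers the decomposition with high probability.*

Together, the two theorems determine the threshold.

**Corollary 1.** *Let the sensors have equal size, let $d$, $\eta$, and $n/d$ grow faster than $\log^4N$, and let $r/r^*\to x\in(0,\infty)$. If $x<1$, then Problem (1) with a suitable $\gamma$ recovers the decomposition with high probability for each choice of $E$. If $x>1$, then no separable program has this property.*

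*Proof.* The assumptions imply (3). For $x<1$, use Theorem 2 and $\theta(E)\le1$. For $x>1$, we have $\kappa\to x^{-1/2}<1$, so Theorem 1(a) applies. □

## 3 BEYOND THE THRESHOLD

In this section, we show that Theorem 1 needs both the freedom to choose $E$ and the separability of the penalty.

**Isotropic errors.** Nussbaum and Giesen [2021] sample the entries of the errors as independent signs. This distribution is far easier than the worst case.

**Corollary 2.** *Assume equal sensor sizes and (3), and let $E$ have independent uniform $\pm1$ entries, independent of $L^\star$ and $\delta$. Then Problem (1), with $\gamma$ as in Theorem 2, recovers the decomposition with high probability.*

*Proof.* The standard norm bound for sign matrices [Vershynin, 2012] and a union bound over sensors give $\theta(E)=O(1/\eta+1/n)$ with high probability. Hence $r\,\theta(E)=o(d)$, and Theorem 2 applies. □

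For single entries, Candès et al. [2011] pass from random to fixed signs at the cost of a factor two in $p$. For groups and $n\ge m$, Corollaries 1 and 2 show that the same passage costs a factor $\eta$ in the rank, up to logarithms.

**A penalty that couples data points.** Define

$$g(S)=\sum_{i=1}^d g_0(S_{i\cdot})+\frac{\|S\|_{1,2}}{2\sqrt{dn}},\qquad 
g_0(Y)=\max\Big\{\langle Z,Y\rangle:\ \|Z\|\le\tfrac{2}{\sqrt d},\ \|Z\|_{\infty,2}\le2\sqrt{\tfrac{r}{dn}}\Big\}.$$

The norm $g_0$ splits the errors of a sensor into a low-rank part and a group-sparse part, so it can be written as a semidefinite program. Nuclear norms for individual views appear in Behmardi et al. [2014] and Ong and Lustig [2016].

**Theorem 3.** *Let $p\le1/8$ and let the sensors have equal size. Assume $d/\log^4N\to\infty$, $r\ge d$, and $r^4/\min\{\eta,n\}\to0$. For each $E$, minimizing $\|L\|_*+g(S)$ subject to $L+S=X$ recovers the decomposition with high probability.*

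For example, take $\eta=n$ and $d\approx\log^5n$. Separable programs are then limited to rank $O(\log^5n)$, whereas this program handles rank $n^{1/5}$. We do not claim that the exponent in Theorem 3 is optimal.

## 4 CONCLUSION

We studied multi-view robust principal component analysis with random failures and arbitrary fixed error values. In the regime of Corollary 1, the guarantee for Problem (1) extends up to rank $r^*$, and no separable convex program goes further. Larger ranks require an assumption on the error directions or a method outside this class. The best rank attainable by convex penalties that couple data points remains open.

---

# SUPPLEMENTARY MATERIAL

We write $L,S$ for $L^\star,S^\star$ and set $\Omega=\{(i,j):\delta_{ij}=1\}$.

## A PROOFS OF THE LOWER BOUNDS

For convex $F$, the directional derivative $F'(Y;\Delta)=\max_{W\in\partial F(Y)}\langle W,\Delta\rangle$ is sublinear in $\Delta$. The class of separable programs is invariant under rescaling, so in A.1 and A.2 we normalize $L=AB^\top/\sqrt r$. For $y\in\mathbb R^m$, the vector $y^{(i)}$ agrees with $y$ on sensor $i$ and is zero elsewhere. Finally, $G$ is an independent standard Gaussian vector in $\mathbb R^m$.

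### A.1 TWO AVERAGING LEMMAS

The first lemma is a Gaussian comparison. It bounds the average slope of any convex function in a low-rank direction by its average radial slope.

**Lemma 1.** *Let $F$ be convex and Lipschitz, and put $\varphi=\mathbb EF'(L;L)$. Then $\varphi\ge0$ and $\mathbb EF'(L;-L)=-\varphi$. Let the pair $\Lambda\in\mathbb R^{m\times k}$, $\Gamma\in\mathbb R^{n\times k}$ be independent of $L$, with $\mathbb E\Lambda\Lambda^\top=\alpha_1I$, $\mathbb E\Gamma\Gamma^\top=\alpha_2I$, $\mathbb E\Lambda\Gamma^\top=0$, and $\alpha_1,\alpha_2>0$. Then*
$$\mathbb EF'(L;\Lambda\Gamma^\top)\le\sqrt{\alpha_1\alpha_2/r}\ \varphi .$$

*Proof.* Let $\Phi(\Sigma)$ be the value of $\mathbb EF(AB^\top/\sqrt r)$ when the $r$ columns of $\binom AB$ are independent $\mathcal N(0,\Sigma)$ vectors. The Gaussian density is smooth in $\Sigma$ and $F$ has linear growth, so $\Phi$ is differentiable at $I$. Since $\Phi(tI)=\mathbb EF(tL)$, the two one-sided derivatives at $t=1$ give
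$$D\Phi(I)[I]=\varphi=-\mathbb EF'(L;-L).$$
Moreover, $\varphi\ge\mathbb EF'(0;L)\ge0$ because $L$ is centered.

Rescale $(\Lambda,\Gamma)$ to $(\lambda\Lambda,\Gamma/\lambda)$ so that both constants equal $\alpha=\sqrt{\alpha_1\alpha_2}$. Condition on $\Lambda,\Gamma$, put $K=\binom\Lambda\Gamma\binom\Lambda\Gamma^\top$, and let $\Xi\in\mathbb R^{k\times r}$ be an independent standard Gaussian matrix. Given $A$ and $B$, the matrix
$$(A+\sqrt t\,\Lambda\Xi)(B+\sqrt t\,\Gamma\Xi)^\top/\sqrt r$$
has mean $L+t\sqrt r\,\Lambda\Gamma^\top$. By Jensen's inequality,
$$\mathbb EF(L+t\sqrt r\,\Lambda\Gamma^\top)\le\Phi(I+tK)\qquad(t\ge0),$$
with equality at $t=0$. Hence $\sqrt r\,\mathbb EF'(L;\Lambda\Gamma^\top)\le D\Phi(I)[K]$. Now average over $\Lambda,\Gamma$ and use $\mathbb EK=\alpha I$. □

The second lemma compares the slope of a column penalty at working sensors with its slope at failed sensors.

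**Lemma 2.** *Let $h\ge0$ be sublinear on $\mathbb R^m$. Let $z=\sum_i\delta_iw^{(i)}$, with $w$ standard Gaussian and independent Bernoulli variables $\delta_i$ of mean $p$. Then:*

*(a) Almost surely, $h'(z;\cdot)$ is linear on the coordinates of the sensors with $\delta_i=1$.*

*(b) $\sum_i\mathbb E\big[(1-\delta_i)\,h'(z;G^{(i)})\big]\le\frac{1-p}{p}\,\mathbb Eh(z)$.*

*(c) $\|h(z)\|_{L^2}\le\|h(G)\|_{L^2}\le\sqrt{1+2\pi}\ \mathbb Eh(G)$, and $\mathbb Eh(G)\le\mathbb Eh(z)/p$.*

*Proof.* (a) Given $\delta$, the vector $z$ has a density on this coordinate subspace. The restriction of $h$ to it is differentiable almost everywhere.

(b) By convexity, $h'(z;G^{(i)})\le h'(z+G^{(i)};G^{(i)})$. The law of $(z+G^{(i)},G^{(i)})$ given $\delta_i=0$ is the law of $(z,z^{(i)})$ given $\delta_i=1$. So the sum is at most $\frac{1-p}p\,\mathbb E\sum_i\delta_ih'(z;z^{(i)})$. By (a), the last sum equals $h'(z;z)=h(z)$.

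(c) The first and last inequalities follow from Jensen's inequality, since $\mathbb E[w\mid\delta,z]=z$ and $\mathbb E[z\mid w]=pw$. Let $y\in\partial h(0)$ have maximal length $\ell$. Then $h$ is $\ell$-Lipschitz and $\mathbb Eh(G)\ge\mathbb E\langle y,G\rangle_+=\ell/\sqrt{2\pi}$. The Gaussian Poincaré inequality $\operatorname{Var}h(G)\le\ell^2$ gives the middle inequality. □

### A.2 PROOF OF THEOREM 1

Draw a standard Gaussian $w\in\mathbb R^m$ and uniform signs $\sigma\in\{\pm1\}^n$, independently of everything else. Put $E=w\sigma^\top$ and $S=\delta\circ E$.

**Reduction to a sublinear penalty.** For part (a), let $\beta$ be the claimed probability. Suppose that the failure probability is below $\beta$ for all error values of rank at most one. Then $(L,S/k)$ is recovered with probability at least $1-\beta$ for each integer $k\ge1$. So the event $\mathcal E$ that it is recovered for infinitely many $k$ has probability at least $1-\beta$.

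Write $g(Y)=\sum_jg_j(Y_{\cdot j})$. Subtracting the same linear function from $f$ and $g$ does not change the minimizers, so we may assume $0\in\partial g(0)$. Then $h_j=g_j'(0;\cdot)$ is sublinear and non-negative. Put $h(Y)=\sum_jh_j(Y_{\cdot j})$.

On $\mathcal E$, optimality gives $W^k\in\partial f(L)\cap\partial g(S/k)$ for infinitely many $k$. These matrices are bounded, and any limit point $W$ lies in $\partial f(L)\cap\partial g(0)$. Monotonicity of $\partial g$ gives $\langle W^k-W',S\rangle\ge0$ for all $W'\in\partial g(0)$. Therefore $\langle W,S\rangle=h(S)$, and

$$W\in\partial f(L)\cap\partial h(S)\qquad\text{on }\mathcal E.\tag{4}$$

We claim that $h\not\equiv0$. Otherwise $W=0$, so $L$ lies in the convex set $\mathcal C=\arg\min f$ with probability above $1/2$. Every closed half-space bounded by a hyperplane through the origin contains $L$ with probability $1/2$. Hence $0$ is interior to $\mathcal C$, and each ray from $0$ meets the boundary of $\mathcal C$ at most once. Since $\|L\|_F$ has a density given the direction of $L$, the matrix $L$ is almost surely interior to $\mathcal C$ on $\mathcal E$. Then $(L+S/k,0)$ is also optimal for large $k$. This contradicts uniqueness on $\mathcal E\cap\{S\ne0\}$, which has probability at least $p-\beta>0$.

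It follows that $\omega=\mathbb Eh(S)>0$. Define
$$F(Y)=\inf_Z\,[f(Z)+h(Y-Z)].$$
By (4), this convex function is finite, and $W\in\partial F(L)$ on $\mathcal E$. It satisfies $F(Y+\Delta)\le F(Y)+h(\Delta)$, so it is Lipschitz.

**The test direction.** Set
$$s=\frac{\kappa p}{\sqrt{1-2p}},\qquad\tau=\frac{\kappa p^2}{1-2p},\qquad\Delta=S+\tau E-sL,$$
and $\Psi=F'(L;\Delta)+h'(S;-\Delta)$. On $\mathcal E$ we have $\Psi\ge\langle W,\Delta\rangle-\langle W,\Delta\rangle=0$. In any case $\Psi\ge-h(-\Delta)-h(\Delta)$, and $\Delta$ is symmetric in law.

By Lemma 2(c), the three terms of $\Delta$ give
$$\|h(\Delta)\|_{L^2}\le(1+\tau+s)\sqrt{1+2\pi}\ \omega/p .$$
Here we used that $L_{\cdot j}$ has the law of $\|b_j\|_2\,G/\sqrt r$, where $b_j$ is row $j$ of $B$. Since $1+\tau+s\le1/(1-2p)$, the Cauchy–Schwarz inequality yields

$$\mathbb E\Psi\ge-\frac{2\sqrt{(1+2\pi)\beta}}{p(1-2p)}\,\omega>-(1-\kappa)\,\omega.\tag{5}$$

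**The low-rank term.** Write $\Delta=(S-pE)+(p+\tau)E-sL$. We have $S-pE=\Lambda\Gamma^\top$, where $\Lambda$ has columns $w^{(1)},\dots,w^{(d)}$ and $\Gamma_{ji}=\sigma_j(\delta_{ij}-p)$. Lemma 1 applies to this matrix with $\alpha_1=1$ and $\alpha_2=dp(1-p)$. It applies to $E$ with $\alpha_1=\alpha_2=1$. By sublinearity,

$$\mathbb EF'(L;\Delta)\le\Big(\frac{\sqrt{dp(1-p)}+p+\tau}{\sqrt r}-s\Big)\varphi\le0.\tag{6}$$

The last step holds because $s\sqrt r=\sqrt{dp(1-p)}+p/(1-2p)$ and $p+\tau\le p/(1-2p)$.

**The sparse term.** Column $j$ of $-\Delta$ equals
$$-(1+\tau)S_{\cdot j}+s(\delta\circ L)_{\cdot j}+\sum_i(1-\delta_{ij})\,(sL_{\cdot j}-\tau\sigma_jw)^{(i)} .$$
We apply the sublinear function $h_j'(S_{\cdot j};\cdot)$ to each summand. The first gives $-(1+\tau)h_j(S_{\cdot j})$. The second gives a variable of mean zero, by Lemma 2(a) and because $L$ is centered and independent of $(\delta,S)$.

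For the remaining summands, condition on $\delta,\sigma,B$ and $S_{\cdot j}$. If $\delta_{ij}=0$, then $(sL_{\cdot j}-\tau\sigma_jw)^{(i)}$ has the law of $(s^2\|b_j\|_2^2/r+\tau^2)^{1/2}G^{(i)}$. The scalar factor depends only on $B$ and has mean at most $\sqrt{s^2+\tau^2}=\kappa p(1-p)/(1-2p)$. By Lemma 2(b),

$$\mathbb Eh'(S;-\Delta)\le\Big(-1-\frac{\kappa p^2}{1-2p}+\frac{\kappa(1-p)^2}{1-2p}\Big)\omega=-(1-\kappa)\,\omega.\tag{7}$$

Inequalities (6) and (7) contradict (5). This proves part (a).

**Part (b).** Now $h=g$. Let $\mathcal E$ be the event that $(L,S)$ is recovered. It suffices to show $\mathbb P(\mathcal E)\to0$, so assume $\mathbb P(\mathcal E)>0$ and define $F$, $\varphi$, and $\omega$ as above. Then (4) holds, so $h(S)\le F'(L;S)$ on $\mathcal E$.

Let $W_0$ be the element of $\partial F(L)\subseteq\partial h(0)$ of least Frobenius norm. The variable $F'(L;S)-\langle W_0,S\rangle$ is non-negative, and $\mathbb E\langle W_0,S\rangle=0$. Lemma 1 with $\Gamma_{ji}=\sigma_j\delta_{ij}$, together with $\varphi\le\mathbb Eh(L)\le\omega/p$, gives
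$$\mathbb E[1_{\mathcal E}h(S)]\le\sqrt{d/(pr)}\ \omega+\mathbb E|\langle W_0,S\rangle| .$$

Given $L$ and $w$, the columns of $S$ are independent and symmetric. Put $\bar h(w)=\mathbb E[h(S)\mid w]$, which is a norm with mean $\omega$. By Lemma 2(c), both $\langle W_0,S\rangle$ and $h(S)-\bar h(w)$ have $L^2$-norm $O(\omega/\sqrt n)$. Thus $\mathbb E[1_{\mathcal E}\bar h(w)]=o(\omega)$.

For $0<t\le1/2$, we have $\mathbb P(\bar h(w)\le t\omega)\le4t^{2/3}$. To see this, let $\ell$ be the Lipschitz constant of $\bar h$. If $\ell\ge t^{1/3}\omega$, use that $\bar h(w)\ge|\langle y,w\rangle|$ for some $y$ of length $\ell$. Otherwise, use the Poincaré and Chebyshev inequalities. Hence $\mathbb P(\mathcal E)\le4t^{2/3}+o(1)/t$ for every such $t$. □

### A.3 PROOF OF PROPOSITION 1

Let $L=U\Sigma V^\top$ be a compact singular value decomposition and put $M=UV^\top$. Then $\|M\|=1$ and $\|M\|_F^2=r$. By Chebyshev's inequality and $|\langle E,M\rangle|\le\|E\|_*=\sqrt{dn}$, the following hold with high probability:
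$$|\Omega|\sim pdn,\qquad\|S-pE\|_F^2\sim p(1-p)dn,\qquad\|(1-\delta)\circ M\|_F^2\sim(1-p)r,$$
and both $\langle S,M\rangle$ and $\langle E-S,M\rangle$ are $o(\sqrt{rdn})$.

Suppose that $(L,S)$ is optimal for some $\gamma$. Then there is $W$ with $\|W\|\le1$, $\langle W,M\rangle=r$, $\|W\|_{\infty,2}\le\gamma$, and $W_{ij}=\gamma E_{ij}$ on $\Omega$. Since $S-pE$ has rank at most $d$,
$$\gamma|\Omega|=\langle W,S\rangle\le\sqrt d\,\|S-pE\|_F+p\sqrt{dn}.$$
Hence $\gamma^2\le(1+o(1))(1-p)/(pn)$.

Next, put $t=p\sqrt{r/((1-2p)dn)}$. Splitting the groups into $\Omega$ and its complement gives
$$r-t\sqrt{dn}\le\langle W,M-tE\rangle\le\gamma\Big(\langle S,M\rangle-t|\Omega|+\sqrt{dn-|\Omega|}\ \|(1-\delta)\circ(M-tE)\|_F\Big).$$
The left side is $(1-o(1))r$. The squared Frobenius norm on the right is asymptotic to $(1-p)(r+t^2dn)=(1-p)^3r/(1-2p)$. So the right side is $(1+o(1))\gamma\sqrt{(1-2p)rdn}$. We obtain
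$$r\le(1+o(1))(1-2p)\gamma^2dn\le(1+o(1))r^*,$$
a contradiction. □

## B PROOFS OF THE RECOVERY RESULTS

By rotation invariance, we may write $L=U\Sigma V^\top$ with independent, uniformly distributed frames $U$ and $V$. Let $U_i$ be the rows of $U$ for sensor $i$, and let $v_j^\top$ be row $j$ of $V$. Put $M=UV^\top$, $P=UU^\top$, and $Q=VV^\top$. The orthogonal projection onto the tangent space $T$ at $L$ is $\mathcal P_TY=PY(I-Q)+YQ$. Constants $C$ may depend on $p$.

We use two results of Tropp [2012, Theorems 1.1 and 1.3].

- *Matrix Chernoff.* Consider a sum of independent positive semidefinite $k\times k$ matrices of norm at most $R$, whose mean has spectrum in $[\mu_-,\mu_+]$. For $t\in(0,1)$, its spectrum lies in $[(1-t)\mu_-,(1+t)\mu_+]$, where each side fails with probability at most $ke^{-t^2\mu_\pm/(3R)}$.
- *Matrix Hoeffding.* For independent centered $\chi_l\in[-1,1]$ and fixed $k_1\times k_2$ matrices $K_l$, we have $\mathbb P(\|\sum\chi_lK_l\|\ge t)\le(k_1+k_2)e^{-t^2/(8v)}$. Here $v=\max\{\|\sum K_lK_l^\top\|,\|\sum K_l^\top K_l\|\}$ is the variance parameter.

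### B.1 CERTIFICATES

We begin with the standard optimality criterion.

**Lemma 3.** *Let $g$ be convex, and suppose that no non-zero element of $T$ is supported on $\Omega$. Suppose that $\mathcal P_TW=M$, $\|\mathcal P_{T^\perp}W\|<1$, and $W+Y\in\partial g(S)$ for all sufficiently small $Y$ that vanish on $\Omega$. Then $(L,S)$ is the unique decomposition of $X$ that minimizes $\|L\|_*+g(S)$.*

*Proof.* We also have $W+Y\in\partial\|L\|_*$ for all small $Y\in T^\perp$. So, for some $c>0$, the objective at $(L+\Delta,S-\Delta)$ exceeds that at $(L,S)$ by at least $c\|\mathcal P_{T^\perp}\Delta\|_F+c\|(1-\delta)\circ\Delta\|_F$. This is positive for $\Delta\ne0$. □

Define the block incoherence
$$\nu=\max\Big\{\max_j\|v_j\|_2^2,\ \max_k\sum_i\|U_kU_i^\top\|^2\Big\}.$$
From $P^2=P$ and $\sum_kU_k^\top U_k=I$, we get $\nu\ge\max_k\|U_k\|^2\ge1/d$.

**Lemma 4.** *Under (3), with high probability $\nu\log^4N=o(1)$ and, uniformly in $i$ and $j$,*
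$$\|v_j\|_2^2\le(1+o(1))\frac rn,\qquad\|M_{ij}\|_2^2\le(1+o(1))\frac r{dn},\qquad\langle M_{ij},\hat E_{ij}\rangle=o\Big(\sqrt{\tfrac r{dn}}\Big).$$

*Proof.* Write the squared length of the projection of a uniform unit vector in $\mathbb R^k$ onto $l$ coordinates as a ratio of $\chi^2$ variables. This shows that it is within $C(\sqrt{lt}+t)/k$ of $l/k$ with probability at least $1-Ce^{-t}$. Take $t=C\log N$. The displayed bounds follow, because $M_{\cdot j}=Uv_j$ has length $\|v_j\|_2$ and an independent uniform direction.

Next, apply the same estimate to $\|U^\top x\|_2^2$ with $t=C\eta$. Let $x$ range over a $1/4$-net of the unit sphere in the coordinates of two sensors. For all $k$ and $i$, we get
$$\|U_kU_i^\top-1_{k=i}(r/m)I\|\le C(\sqrt{r\eta}+\eta)/m .$$
Summing squares gives $\nu\le C(r/m+1/d+r/n)$. □

In the next two lemmas, $U$ and $V$ are fixed. We use the norm
$$\|D\|_\diamond=\max\big\{\max_i\|D_{i\cdot}\|,\ \sqrt d\,\|D\|_{\infty,2}\big\}.$$

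**Lemma 5.** *Let $D$ be fixed, and let $Y=\chi\circ D$ with independent centered $\chi_{ij}\in[-1,1]$. With probability at least $1-N^{-10}$,*
$$\|Y\|\le C\sqrt{\log N}\,\|D\|_\diamond,\qquad\|\mathcal P_TY\|_x\le C\sqrt{\nu\log N}\,\|D\|_x$$
*for both $\|\cdot\|_x=\|\cdot\|_{\infty,2}$ and $\|\cdot\|_x=\|\cdot\|_\diamond$.*

*Proof.* We apply matrix Hoeffding three times. For $Y$, the variance parameter is at most $\|D\|_\diamond^2$. Next,
$$(\mathcal P_TY)_{kl}=\sum_{i,j}\chi_{ij}\big[(I-Q)_{jl}\,U_kU_i^\top+1_{i=k}\,Q_{jl}I\big]D_{ij}$$
has variance parameter at most $4\nu\|D\|_{\infty,2}^2$. Finally, $\|(\mathcal P_TY)_{k\cdot}\|\le\sqrt\nu\,\|Y\|+\|Y_{k\cdot}V\|$. The sum $Y_{k\cdot}V=\sum_j\chi_{kj}D_{kj}v_j^\top$ has variance parameter at most $\max\{\nu\|D_{k\cdot}\|^2,\|D\|_{\infty,2}^2\}\le\nu\|D\|_\diamond^2$. A union bound finishes the proof. □

The following lemma removes the tangent component of a centered array at negligible cost. This is what preserves the constant in the threshold.

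**Lemma 6.** *Let $\nu\log^4N\to0$, let $D$ be fixed, and put $Z=\frac{\delta-p}{1-p}\circ D$. With high probability:*

*(a) $\|(1-\delta)\circ Y\|_F^2\ge\frac{1-p}2\|Y\|_F^2$ for all $Y\in T$.*

*(b) There is a matrix $H$ that vanishes on $\Omega$ and satisfies*
$$\mathcal P_TH=\mathcal P_TZ,\qquad\|H\|_{\infty,2}=o(\|D\|_{\infty,2}),\qquad\|H\|_\diamond+\|\mathcal P_{T^\perp}H\|=o(\|D\|_\diamond).$$

*Proof.* (a) Let $\mathcal P_{ij}$ be the projection onto group $(i,j)$. Then $\|\mathcal P_T\mathcal P_{ij}\mathcal P_T\|\le\|U_i\|^2+\|v_j\|_2^2\le2\nu$. Apply matrix Chernoff to $\sum_{i,j}(1-\delta_{ij})\mathcal P_T\mathcal P_{ij}\mathcal P_T$ on $T$.

(b) Put $K=\lceil3\log_2N\rceil$ and define $q$ by $(1-q)^K=2p$, so that $q\ge(1-2p)/K$. Draw independent arrays $\pi^1,\dots,\pi^K$ of Bernoulli variables with mean $q$, and an independent array $\zeta$ of uniform signs. Realize $\delta$ by setting $\delta_{ij}=1$ exactly when $\zeta_{ij}=1$ and all $\pi^k_{ij}=0$. This has the correct law, each $\pi^k$ vanishes on $\Omega$, and $\mathbb E[\zeta\circ D\mid\delta]=Z$.

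Define
$$R_0=\mathcal P_T(\zeta\circ D),\qquad R_k=\mathcal P_T\big((1-\pi^k/q)\circ R_{k-1}\big),\qquad\tilde H=\sum_{k=1}^K(\pi^k/q)\circ R_{k-1}.$$
Then $\tilde H$ vanishes on $\Omega$, and
$$\mathcal P_T\tilde H=R_0-R_K,\qquad\mathcal P_{T^\perp}\tilde H=-\mathcal P_{T^\perp}\sum_k(1-\pi^k/q)\circ R_{k-1}.$$

Apply Lemma 5 to $\zeta\circ D$, and then to each $(q-\pi^k)\circ R_{k-1}$, where $R_{k-1}$ is independent of $\pi^k$. All these bounds hold on an event $\mathcal G$ of probability at least $1-(K+1)N^{-10}$. On $\mathcal G$, each step shrinks both norms by the factor $C\sqrt{\nu\log N}/q\le1/2$. Therefore, in both norms,
$$\|\tilde H\|_x\le C\sqrt\nu\,\log^{3/2}N\,\|D\|_x,\qquad\text{and}\qquad\|\mathcal P_{T^\perp}\tilde H\|\le C\sqrt\nu\,\log^2N\,\|D\|_\diamond .$$

By convexity, $H^0=\mathbb E[1_{\mathcal G}\tilde H\mid\delta]$ satisfies the same bounds, and it vanishes on $\Omega$. The remainder is
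$$R=\mathcal P_T(Z-H^0)=\mathbb E[1_{\mathcal G}R_K+1_{\mathcal G^c}R_0\mid\delta].$$
By Markov's inequality, $\mathbb P(\mathcal G^c\mid\delta)\le N^{-3}$ with high probability. Then $\|R\|_F\le2N^{-2}\|D\|_{\infty,2}$. By (a), there is $H^1$ vanishing on $\Omega$ with $\mathcal P_TH^1=R$ and $\|H^1\|_F\le C\|R\|_F$. Take $H=H^0+H^1$. □

### B.2 PROOF OF THEOREM 2

Condition on $U,V$ satisfying Lemma 4, and put $D=\gamma\hat E-M$. Then $\|D\|_{\infty,2}=O(\gamma)$ and $\|D_{i\cdot}\|\le\gamma\sqrt{n\theta(E)}+\sqrt\nu$. By assumption,

$$\frac p{1-p}\,\gamma^2n\,\theta(E)=(1+\varepsilon)\frac{r\,\theta(E)}{r^*}\le1-\varepsilon^2.\tag{8}$$

In particular, $\|D\|_\diamond=O(1)$. Take $Z$ and $H$ from Lemma 6, and set $W=M+Z-H$. Then $\mathcal P_TW=M$, and $W_{ij}=\gamma\hat E_{ij}$ on $\Omega$.

Off $\Omega$, we have $W_{ij}=(M_{ij}-p\gamma\hat E_{ij})/(1-p)-H_{ij}$. By Lemma 4,
$$\|W_{ij}\|_2^2\le\frac{\gamma^2}{(1-p)^2}\Big(\frac{1-2p}{1+\varepsilon}+p^2+o(1)\Big)<\gamma^2 .$$

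The columns of $Z$ are independent and have squared length $O(d\gamma^2)=O(r/n)=o(1/\log N)$. The matrix $\mathbb EZZ^\top$ is block diagonal with blocks $\frac p{1-p}D_{i\cdot}D_{i\cdot}^\top$. By (8) and matrix Chernoff, $\|Z\|^2\le1-\varepsilon^2+o(1)$ with high probability. Hence
$$\|\mathcal P_{T^\perp}W\|\le\|Z\|+\|\mathcal P_{T^\perp}H\|<1.$$
Lemmas 3 and 6(a) finish the proof. □

### B.3 PROOF OF THEOREM 3

The assumptions imply (3). Put $\gamma_0=1/(2\sqrt{dn})$ and $\gamma_1=\sqrt{r/(dn)}$. All estimates below hold with high probability, uniformly in $i$ and $j$.

We use that the singular values of a $k_1\times k_2$ standard Gaussian matrix, $k_1\ge k_2$, are within $\sqrt{k_2}+t$ of $\sqrt{k_1}$ with probability at least $1-2e^{-t^2/2}$ [Vershynin, 2012, Corollary 5.35]. Applied to $A$ and its blocks $A_i$, this gives $\|U_i\|\le(1+o(1))/\sqrt d$.

**The certificate on $\Omega$.** Let $Y_{i\cdot}$ attain the maximum that defines $g_0(S_{i\cdot})$. We may choose $Y$ supported on $\Omega$ and depending only on $\delta$ and $E$. Put $W^1=Y+\gamma_0\,\delta\circ\hat E$. Since $Y_{i\cdot}^\top Y_{i\cdot}\preceq\frac4d\operatorname{diag}(\delta_{i1},\dots,\delta_{in})$, we have
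$$\|Y\|^2\le\frac4d\max_j\sum_i\delta_{ij}\le4p+o(1).$$
Therefore $\|W^1\|\le\|Y\|+\gamma_0\sqrt{|\Omega|}\le\frac52\sqrt p+o(1)<0.9$.

**Removing its tangent component.** The columns of $W^1$ have length at most $3\sqrt{r/n}$, and $W^1$ is independent of $U$ and $V$. Hence $\|U^\top W^1_{\cdot j}\|_2=o(\sqrt{r/n})$ and
$$\mathbb E\|\mathcal P_TW^1\|_F^2\le9r\,(r/m+r/n)=o(r^{-2}).$$
By Lemma 6(a), there is $Y'\in T$ with $\|Y'\|_F=o(1/r)$ such that $H'=(1-\delta)\circ Y'$ satisfies $\mathcal P_TH'=\mathcal P_TW^1$.

Write $Y'_{\cdot j}=Uc_j+Jv_j$ with $J=(I-P)Y'V$. Then $\|Jv_j\|_2=o(1/\sqrt{rn})=o(\gamma_0)$. From $U^\top H'_{\cdot j}=U^\top W^1_{\cdot j}$, we get
$$\Big\|\sum_i(1-\delta_{ij})U_i^\top U_i\,c_j\Big\|_2=o(\sqrt{r/n}).$$
Lemma 6(a), applied to the matrices $Uc\,e_j^\top\in T$, now gives $\|c_j\|_2=o(\sqrt{r/n})$. So $\|U_ic_j\|_2=o(\gamma_1)$.

**The certificate off $\Omega$.** Apply Lemma 6 with $D=-M$, for which $\|M\|_\diamond\le(1+o(1))/\sqrt d$. Let $\Pi$ be block diagonal, with blocks $\Pi_i$ projecting onto the range of $U_i$. Then $\Pi P=P\Pi=P$ and $\Pi Z=Z$, so we may replace $H$ by $\Pi H$. The matrix
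$$W^2=M+Z-\Pi H=\tfrac{1-\delta}{1-p}\circ M-\Pi H$$
vanishes on $\Omega$ and satisfies $\mathcal P_TW^2=M$. By Lemmas 5 and 6, $\|\mathcal P_{T^\perp}W^2\|=o(1)$.

Put $O=W^2-H'$ and $W=W^1+O$. Then $\mathcal P_TW=M$, $\|\mathcal P_{T^\perp}W\|<1$, and

$$\|O_{i\cdot}\|\le\frac{8/7+o(1)}{\sqrt d},\qquad\|O_{ij}\|_2\le(8/7+o(1))\,\gamma_1,\qquad\|(I-\Pi_i)O_{ij}\|_2=o(\gamma_0).\tag{9}$$

**The subgradient condition.** Let $\Theta_i$ project onto the left singular vectors of $Y_{i\cdot}$ with singular values above $1/\sqrt d$. Its rank is at most $d\|Y_{i\cdot}\|_F^2\le4r$. The range of $\Pi_i$ is the range of the Gaussian $\eta\times r$ matrix $A_i$, which is independent of $\Theta_i$. Hence
$$\|\Theta_i\Pi_i\|\le\|\Theta_iA_i\|/\sigma_{\min}(A_i)=O(\sqrt{r/\eta}).$$
With (9) and $r^2=o(\eta)$, this gives $\|\Theta_iO_{ij}\|_2=o(\gamma_0)$.

Now split
$$W_{i\cdot}=\big[Y_{i\cdot}+(I-\Theta_i)O_{i\cdot}\big]+\big[\gamma_0(\delta\circ\hat E)_{i\cdot}+\Theta_iO_{i\cdot}\big].$$
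The second bracket is a subgradient of $\gamma_0\|\cdot\|_{1,2}$ at $S_{i\cdot}$, with strict slack off $\Omega$.

The two terms of the first bracket occupy disjoint columns, so its columns have length at most $2\gamma_1$. Its product with its transpose is
$$Y_{i\cdot}Y_{i\cdot}^\top+(I-\Theta_i)O_{i\cdot}O_{i\cdot}^\top(I-\Theta_i),$$
which commutes with $\Theta_i$. This matrix has norm at most $4/d$ on the range of $\Theta_i$, and at most $(1+(8/7)^2+o(1))/d<4/d$ on its complement. So the first bracket is feasible in the definition of $g_0$. It has the same inner product with $S_{i\cdot}$ as $Y_{i\cdot}$, and therefore lies in $\partial g_0(S_{i\cdot})$. Lemmas 3 and 6(a) finish the proof. □
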